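# Federated ROC and PR Curves Are Cheaper than Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Receiver Operating Characteristic (ROC) and Precision-Recall (PR) curves are the standard way to judge a classifier. In a federated system they must be assembled from many clients, under limits on privacy and communication. Existing methods first estimate the score distributions. They either assume that these are smooth, or pay at least linearly in the number $b$ of bits in a score.

We determine the best possible accuracy with no assumption on the scores. With $n$ records, many clients, $C$ bits of secure aggregation per client, and $\varepsilon$-distributed differential privacy, the optimal Area Error of both curves is
$$\tilde\Theta\Big(\sqrt b\,\Big(\frac1C+\frac1{\varepsilon n}\Big)\Big),$$
where the tilde hides factors polylogarithmic in $n$ and $b$. A four-round protocol attains this rate, and no number of rounds improves on it. Quantiles cost a factor $b$ in both terms, so an optimal protocol has to draw the curves without learning the quantiles.

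## 1 Introduction

A classifier deployed across phones or hospitals must be evaluated on data that stays with its owners. The usual tools are secure aggregation, which shows the server only a sum of client messages, and distributed differential privacy (DDP), in which each client adds a share of noise to that sum. These tools handle averages directly. ROC and PR curves are harder, because they depend on the order of scores held by different clients.

Xu and Cormode [20] reconstruct both curves from $Q$ quantiles of each class, read from a noisy histogram. They obtain Area Error $\tilde O(1/Q+1/(\varepsilon n))$ from $O(Q)$ counters, provided that the score distributions are $O(1)$-Lipschitz. They observe that real scores violate this condition and ask what can be guaranteed under weaker ones. Behind this lies a broader question: what is the true trade-off between accuracy, privacy and communication?

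For arbitrary $b$-bit scores, quantiles meet a barrier. Define the *budget* $S=\min\{C,\varepsilon n\}$. A transcript carries at most $S$ nats about the data, while $Q$ quantiles can carry about $Qb$ bits. Their rank error is therefore $\Omega(b/S)$. A ROC curve, however, can be described to accuracy $1/Q$ in $O(Q)$ bits, so one might hope for error close to $1/S$.

We show that the answer is the geometric mean of these two rates.

| Method | Scores | Rounds | Area Error |
|---|---|---|---|
| Histogram quantiles [20] | $O(1)$-Lipschitz | 1 | $\tilde O(1/S)$ |
| Dyadic sketches [5, 18] with Laplace noise | arbitrary | 1 | $\tilde O(b^{3/2}/S)$ |
| Quantiles by noisy binary search | arbitrary | $O(b)$ | $\tilde O(b/S)$ |
| **Theorem 1** | arbitrary | 4 | $\tilde O(\sqrt b/S)$ |
| **Theorem 2** | arbitrary | any | $\Omega(\sqrt b/S)$ |

The last row holds for $\varepsilon\le0.1$, at least $b$ clients, and $b\le S\le2^{b/2}$. All rows assume mild class imbalance.

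To see where the square root comes from, picture the scores as leaves of a binary tree. Suppose that a fraction $g/Q$ of the records follow one long path and leave it gradually, to the left or right. No record knows on which side it left. To count the sides to accuracy $1/Q$, we can publish the path, at a cost of $b$ bits, or examine about $g^2$ sampled departures. There can be $Q/g$ such paths, and the total $(Q/g)\min\{b,g^2\}$ peaks at $Q\sqrt b$.

**Contributions.**

1. We give a four-round protocol with error $\tilde O(\sqrt b/S)$ for every dataset and every split among clients. It builds an ordered list of bins without having to learn their endpoints.
2. We prove a matching lower bound for any number of rounds, arbitrary client encodings, and aggregation in any finite abelian group. One argument covers both communication and privacy.
3. Without privacy, we determine the communication needed for ROC error $1/Q$ up to a power of $\log b$ alone. It lies between $\Omega(Q\sqrt b)$ and $O(Q\sqrt b\log^4b)$ bits.

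**Outline.** Section 2 covers related work and Section 3 defines the model. Section 4 presents the protocol, Section 5 bounds its error, and Section 6 proves the lower bounds. Section 7 discusses extensions and limitations, and Section 8 concludes.

## 2 Related Work

The closest work is that of Xu and Cormode [20], from which we take the problem and the error measure. Barczewski et al. [2] release private ROC curves on a fixed grid of thresholds. Bell et al. [3], Cormode and Markov [7], and Ghazi et al. [10] estimate the area under the curve, which is a single number. Sinh and Ramon [16] compute such statistics with general secure multi-party computation, a stronger tool than aggregation.

Dyadic sketches estimate ranks without any smoothness [8, 18] and have private versions [21]. Bulanek et al. [5] obtain rank error $1/Q$ from $O(Qb^{3/2})$ words. All of these recover quantiles, so the barrier above applies to them.

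Our protocol uses several known ideas. Ordering strings through hashes of their prefixes goes back at least to signature sort [1]. Sampling groups in proportion to their size is threshold sampling [9]. Each round is a standard hashed sketch [8] with distributed noise [11]. The new ingredient is a rule that spaces the hashed prefixes inversely to the mass below them, and so controls variance, communication and sensitivity together.

On the lower-bound side, McGregor et al. [15] showed that pure differential privacy limits the information in a transcript. Haghifam et al. [13] use this to prove an $\Omega(\log b)$ overhead for a two-party problem about thresholds. Our hard instance contains a Gap-Hamming problem [6], and our variance argument is related to the proofs of Vidick [17] and Hadar et al. [12]. Those results do not apply directly, since in our instance the two sides' inputs overlap almost completely. Woodruff and Zhang [19] bound the total communication of quantile protocols, but secure aggregation can count over all clients at the cost of one counter.

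## 3 Preliminaries

### 3.1 The Curves and Area Error

A record is a $b$-bit score with a binary label. There are $n$ records, held by $m\ge2$ clients, and $n$ is public. The class ratio is $r=n^+/n^-$, and we assume $0.1\le r\le10$. We write $\lambda=\log_2(nb)$. "With high probability" means with probability $1-(nb)^{-a}$, for a constant $a$ as large as we like.

As the threshold falls, the pairs (false positives, true positives) move from $(0,0)$ to $(n^-,n^+)$. Joining them by straight lines gives the *count path*. The ROC curve is this path scaled to the unit square. Let $T(f)$ be its height at false positive rate $f$, and let $F(t)$ be its false positive rate at height $t$. The PR curve is $P(t)=rt/(rt+F(t))$.

**Definition 1 (Area Error [20]).**
$$\mathrm{AE}_{\rm ROC}=\int_0^1|T(f)-\hat T(f)|\,df,\qquad \mathrm{AE}_{\rm PR}=\int_0^1|P(t)-\hat P(t)|\,dt.$$
The error of a protocol is its expected Area Error on the worst dataset and split.

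### 3.2 Secure Aggregation and Distributed Privacy

A protocol runs in rounds. In each round, the public coins and the earlier sums determine a finite abelian group. Each client applies an arbitrary map from its records to the group and adds a noise share. The sum of these messages is published [4]. The shares are independent. The maps and the distributions of the shares may depend on the client, the public coins and the earlier sums.

The *transcript* $\Pi$ consists of the public coins and all the sums. The *communication* $C$ is the worst-case total, over the rounds, of $\log_2$ of the group size. We do not count cryptographic overhead. When privacy is not required, this model also covers arbitrary private coins, since they can be made public.

Two datasets are neighbors if they differ in the value of one record. An output is $\varepsilon$-differentially private if moving to a neighbor changes the probability of each event by a factor of at most $e^\varepsilon$.

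**Definition 2 (DDP).** A protocol is $\varepsilon$-DDP if the transcript, together with the noise shares of any set of at most $\lceil m/2\rceil$ clients, is $\varepsilon$-differentially private.

This is the noise model of [20] with a margin for dropout and collusion: half of the shares must suffice. The *budget* is $S=\min\{C,\varepsilon n\}$, or $S=C$ for a non-private protocol.

### 3.3 A Private Sketch

Every round of our protocol uses the following primitive. Each record *emits* some keys of $O(\lambda)$ bits, with real weights. Its *load* is the sum of the absolute values of these weights.

**Lemma 1.** Let $1/n\le\kappa\le(nb)^{O(1)}$. There is a one-round protocol with communication $O(\lambda^2n\kappa)$ and the following guarantee. If all loads are at most $\kappa$, then with high probability it estimates the total weight of every key to within $1/8$. If $\varepsilon\le1$ and $\kappa\le c_0\varepsilon/\lambda^2$ for a small constant $c_0$, it can also be made $\varepsilon$-DDP on all inputs.

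*Proof.* A record whose load exceeds $\kappa$ emits nothing. Round weights toward zero to multiples of $1/(32n)$, which changes each total by at most $1/32$. Use $D=O(\lambda)$ rows of $\lceil128n\kappa\rceil$ counters. In each row, add each weight to a counter chosen by a fresh pairwise independent hash of its key.

By Markov's inequality, the other keys contribute more than $1/32$ to a given key's counter with probability at most $1/4$. The median over the rows is therefore accurate for all $2^{O(\lambda)}$ keys with high probability.

For privacy, note that the table has $\ell_1$ sensitivity at most $2D\kappa$. Each client adds to each counter a difference of two independent Pólya variables of shape $1/\lfloor m/2\rfloor$. Then any $\lfloor m/2\rfloor$ shares sum to a discrete Laplace variable [11], whose scale we set to $2D\kappa/\varepsilon$. The total shape is at most 3, so with high probability every counter has noise $O(\lambda D\kappa/\varepsilon)\le1/32$. A modulus of $O(\lambda)$ bits suffices. ∎

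## 4 Federated ROC and PR Curves without Quantiles

We first describe the structure that the protocol discovers, and then the four rounds.

### 4.1 Checkpoints and Cells

Pad the scores with zeros so that $b=B^2$, with $B$ a power of two. This at most quadruples $b$. A *node* $v$ is a bit string of length $|v|\le b$, and $\mu(v)$ is the number of records whose score starts with $v$. A public hash function gives each node a *name* $h(v)$ of $O(\lambda)$ bits, which includes its depth. With high probability, nodes with $\mu(v)>0$ have distinct names.

Fix a resolution $w\in[1,n]$ and give each node the threshold
$$\theta(v)=\frac{wB}{\gcd(|v|,B)}\in[w,wB].$$
Round 1 produces estimates $\hat\mu(v)$. A non-root node is *marked* if $\hat\mu(v)\ge\frac34\theta(v)$. The *checkpoints* are the root, together with every marked node whose non-root ancestors at depths divisible by $B$ are all marked. A record can identify the checkpoints on its own path.

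The checkpoints form a tree under the ancestor relation. An edge $(u,v)$ of this tree has length $k(v)=|v|-|u|$. The *cell* of $u$ is the set of records whose deepest checkpoint is $u$, and $c(u)$ is its size. Round 2 produces estimates $\hat c(u)$. A checkpoint is *plain* if it has exactly one child and $\hat c(u)\le w$. Otherwise it is *special*.

### 4.2 The Protocol

Each round calls Lemma 1 with privacy parameter $\varepsilon/4$ and load bound $\kappa=K\lambda B/w$, for a large constant $K$. Keys of different kinds carry different tags. A key is *accepted* if its estimate is at least $1/4$. Client steps are stated for one record with score $x$.

---

**Algorithm 1**

**Round 1 (checkpoints).** For each non-root prefix $v$ of $x$, emit $h(v)$ with weight $1/\theta(v)$. The server rescales the estimates to obtain $\hat\mu$.

**Round 2 (tree and cells).** For each edge $(u,v)$ on the path of $x$, emit $(h(u),h(v))$ with weight $1/\hat\mu(v)$. Emit the name of the record's cell with weight $B/w$.

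The server reads the tree from the accepted keys and obtains $\hat c$. It *opens* every edge leaving a special checkpoint. Using fresh public coins, it opens the edge $(u,v)$ leaving each plain checkpoint independently with probability
$$q(u)=\min\Big\{1,\ \frac{2+B\hat c(u)/w}{k(v)}\Big\}.$$

**Round 3 (selected bits).** For each open edge $(u,v)$ on the path of $x$ and each $|u|<d\le|v|$, emit $(h(v),d,x_d)$ with weight $1/\hat\mu(v)$.

If the record's cell $u$ is special, also emit $(h(x_{<d}),x_d,h(x_{\le d}))$ with weight $1/w$, for each $|u|<d\le\min\{|u|+B,b\}$. A node below $u$ is *frequent* if it is reached from $u$ by a chain of accepted keys of this second kind. The server lays out the bins, as described below.

**Round 4 (counts).** A record in a special cell puts mass 1 in its bin. A record in a plain cell $u$ puts mass 1 in the upper bin of $u$, with one exception. If the edge leaving $u$ is open and the record belongs to the lower bin, it puts $1/q(u)$ in the lower bin and $1-1/q(u)$ in the upper bin.

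For each dyadic range $I$ of bin indices, the record emits $(\text{label},I)$ with weight equal to its mass in $I$ divided by $w$.

**Output.** For each label and each bin boundary, estimate the mass above the boundary from $O(\lambda)$ dyadic ranges. Make both sequences monotone by running maxima from zero, and join the points to obtain an estimated count path. Its endpoint gives $\hat n^-$ and $\hat n^+$, and hence both curves.

---

The *bins* are an ordered partition of the score range, defined recursively from the root.

- If $|u|=b$, then $u$ is one bin holding a single score.
- If $u$ is plain with child $v$, list a *lower bin*, then the bins of $v$, then an *upper bin*. The two outer bins hold the scores under $u$ that are smaller, or larger, than those under $v$.
- Otherwise, split $u$ into its two one-bit extensions. Keep splitting every resulting node of depth less than $b$ that is frequent or is a proper prefix of a child checkpoint of $u$. List the final nodes in order. Replace each child checkpoint by its own bins, and make every other node a bin.

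The server can produce this list knowing only the bits learned in Round 3.

**Privacy Guarantee.** A record that cannot follow its instructions, for example after an estimation failure, emits nothing. Lemma 1 is private on all inputs and for every history. By adaptive composition, the protocol is $\varepsilon$-DDP whenever $\kappa\le c_0\varepsilon/(4\lambda^2)$.

**Data Heterogeneity.** Every message is a sum over records plus noise. The distribution of the output is therefore the same for every split of the records among the $m$ clients.

**Communication Cost.** The four rounds use $O(\lambda^3Bn/w)$ bits per client. Broadcasting the sums costs the same. All computation takes time polynomial in $n$ and $b$.

## 5 Analysis of Area Error

Throughout this section we assume that names are distinct. When analyzing a round, we also assume that the earlier calls to Lemma 1 met their guarantee. Lemma 3 justifies this round by round.

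### 5.1 Structure of the Checkpoint Tree

Since $\sum_{d=1}^b\gcd(d,B)\le b\log_2(2B)$, the non-root prefixes $v$ of any score satisfy
$$\sum_v\frac1{\theta(v)}=O(\lambda B/w).\tag{1}$$

**Lemma 2.**

(a) Every node with $\mu(v)\ge\theta(v)$ is a checkpoint. Every non-root checkpoint has $\mu(v)\ge\theta(v)/2\ge w/2$, and $\hat\mu(v)$ is within a factor 2 of $\mu(v)$.

(b) Every edge has $k(v)\le B$. If $k(v)\ge2$, then $k(v)\le2wB/\mu(v)$.

(c) Summing over the edges $(u,v)$ of any path from the root,
$$\sum_{u\text{ plain}}\frac{c(u)}{\mu(v)}\le5\ln n,\qquad\sum_{u\text{ special}}\frac1{\mu(v)}=O(\lambda/w).$$

*Proof.* (a) Round 1 gives $|\hat\mu(v)-\mu(v)|\le\theta(v)/8$, which yields the second statement. If $\mu(v)\ge\theta(v)$, then $v$ is marked. Its non-root ancestors at depths divisible by $B$ have threshold $w\le\mu(v)$, so they are marked too.

(b) The nearest proper ancestor of $v$ at a depth divisible by $B$ is a checkpoint, so $k(v)\le B$. Suppose $k(v)\ge2$, and let $g\ge k(v)/2$ be the largest power of two not exceeding $k(v)-1$. Some node strictly inside the edge has depth divisible by $g$, and so has threshold at most $wB/g$. It is not a checkpoint, so (a) gives $\mu(v)<wB/g$.

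(c) Round 2 gives $|\hat c(u)-c(u)|\le w/(8B)$. If $u$ is plain, then $c(u)\le2w\le4\mu(v)$ and $\mu(u)=\mu(v)+c(u)$. Hence
$$\frac{c(u)}{\mu(v)}\le\frac{5c(u)}{\mu(u)}\le5\ln\frac{\mu(u)}{\mu(v)},$$
and these terms sum to at most $5\ln n$.

If $u$ is special, it has a second child or $c(u)\ge7w/8$. In either case $\mu(u)\ge\mu(v)+w/2$. The $j$-th such edge from the bottom therefore has $\mu(v)\ge jw/2$, and the sum is harmonic. ∎

By (a), each true edge key and each true bit key has total weight at least $1/2$. A false key has weight zero. The server therefore recovers the tree and the bits of the open edges exactly. The bound on $\hat c$ also gives, for plain $u$,
$$\min\Big\{1,\frac{1+Bc(u)/w}{k(v)}\Big\}\le q(u)\le\frac{3+Bc(u)/w}{k(v)}.\tag{2}$$
In particular $q(u)\ge1/B$, and $q(u)=1$ when $k(v)=1$.

### 5.2 Bounding the Loads

**Lemma 3.** With high probability, every record has load $O(\lambda B/w)$ in every round.

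*Proof.* For Round 1 this is (1). In Round 2, Lemma 2(a) gives $1/\hat\mu(v)\le4/\theta(v)$, so (1) applies again. The cell key adds $B/w$.

In Round 3, the keys of the second kind contribute at most $B/w$. An open edge contributes at most $2k(v)/\mu(v)\le4B/w$. Edges leaving special checkpoints contribute $O(\lambda B/w)$ in total, by Lemma 2(b,c). By (2), edges leaving plain checkpoints contribute in expectation at most
$$2\sum_{u\text{ plain}}\frac{3+Bc(u)/w}{\mu(v)}=O(\lambda B/w),$$
using (1) and Lemma 2(a,c). These contributions are independent and each is at most $4B/w$. A Chernoff bound and a union bound over the records complete this case.

In Round 4 there are $O(nb)$ bins, because every split node contains a record. A record uses at most two bins, each with mass at most $B$ in absolute value. Each bin lies in $O(\lambda)$ dyadic ranges. ∎

### 5.3 Bounding the Area Error

Call two monotone paths *$\delta$-close* if they can be traversed together, from start to end, while staying within $\delta$ in each coordinate.

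**Lemma 4.** With high probability, the estimated count path is $O(\lambda w)$-close to the true one. This holds for any class sizes.

*Proof.* We first show that every bin holds a single score or at most $2w$ records. This is clear for the bins of a plain cell. Let $v$ be a bin made by splitting a special checkpoint $u$. All records under $v$ lie in the cell of $u$. Suppose $\mu(v)\ge w$. By Lemma 2(a), no depth in $(|u|,|v|]$ is divisible by $B$, so $|v|<\min\{|u|+B,b\}$. Every key on the chain from $u$ to $v$ has total weight at least 1. So $v$ is frequent and would have been split, a contradiction.

The true count path is straight across a single-score bin. It is therefore $2w$-close to the polygon through its points at the bin boundaries.

Now fix a boundary and a label. Records in special cells are placed correctly. The masses of a record in a plain cell $u$ sum to 1, so they cause no error unless the boundary separates the two bins of $u$. The cells separated in this way are exactly the plain checkpoints on the path from the root to some checkpoint.

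Let $L(u)\le c(u)$ count the records with the given label in the lower bin of $u$, and let $O_u$ indicate that the edge leaving $u$ is open. Up to sign, the error in the mass above the boundary is
$$\sum_uL(u)\Big(\frac{O_u}{q(u)}-1\Big).$$
Given Rounds 1 and 2, the terms are independent and have mean zero. A term vanishes if $q(u)=1$. Otherwise $k(v)\ge2$, so (2) and Lemma 2(b) give
$$\frac{c(u)}{q(u)}\le\frac{wk(v)}B\le\min\Big\{w,\frac{2w^2}{\mu(v)}\Big\}.$$
Each term is thus at most $w$ in absolute value. By Lemma 2(c), the total variance is at most
$$\sum_u\frac{c(u)^2}{q(u)}\le2w^2\sum_u\frac{c(u)}{\mu(v)}\le10w^2\ln n,$$
where the sums run over the terms with $q(u)<1$.

Bernstein's inequality bounds the error by $O(\lambda w)$, simultaneously for both labels and all $O(nb)$ paths. The Round 4 sketch adds at most $w/8$ for each of $O(\lambda)$ ranges. Taking running maxima does not increase the largest error. ∎

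**Lemma 5.** If two ROC curves are $\delta$-close with $\delta\le1/2$, then $\mathrm{AE}_{\rm ROC}\le3\delta$. The PR curves formed from them with the same ratio $r$ have $\mathrm{AE}_{\rm PR}=O(\delta\log(1/\delta))$.

*Proof.* Extend $T$ by 0 to the left and by 1 to the right. Almost everywhere,
$$T(f-\delta)-\delta\le\hat T(f)\le T(f+\delta)+\delta.$$
So $|T(f)-\hat T(f)|\le T(f+\delta)-T(f-\delta)+\delta$, which integrates to at most $3\delta$.

Put $\phi(t)=rt+F(t)$ and $\beta=\delta(1+1/r)$. We may assume $3\beta<1$. The same sandwich for $F$ shows that both $\phi(t)$ and $rt+\hat F(t)$ lie in $[\phi(t-\beta),\phi(t+\beta)]$. Since precisions are at most 1,
$$|P(t)-\hat P(t)|\le|\ln P(t)-\ln\hat P(t)|\le\ln\phi(t+\beta)-\ln\phi(t-\beta).$$
The integral over $[2\beta,1-\beta]$ is at most $2\beta\ln(\phi(1)/\phi(\beta))\le2\beta\ln(1/\delta)$. The rest of $[0,1]$ contributes at most $3\beta$. ∎

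**Theorem 1 (AE-Upper).** Let $\varepsilon\le1$, $C\ge1$ and $S=\min\{C,\varepsilon n\}$. There is a four-round $\varepsilon$-DDP protocol with communication at most $C$ such that, on every dataset,
$$\mathbb E\,\mathrm{AE}_{\rm ROC}=O\Big(\frac{\lambda^4\sqrt b}S\Big),\qquad\mathbb E\,\mathrm{AE}_{\rm PR}=O\Big(\frac{\lambda^5\sqrt b}S\Big).$$

*Proof.* Set $w=K'\lambda^3Bn/S$, for a constant $K'$ much larger than $K$. If $\lambda w/n$ exceeds a small constant, a fixed output meets the bounds. Otherwise $w\in[1,n]$ and $\kappa=KS/(K'\lambda^2n)$. The privacy condition then holds, and the communication is at most $C$.

By Lemmas 3 and 4, with high probability the ROC curves are $\delta$-close for $\delta=O(\lambda w/n)$. The estimated class ratio is within a factor $1+O(\delta)$ of $r$, which moves each precision by $O(\delta)$. Lemma 5 gives the bounds. Failures add at most $1/n$ to the expectation. ∎

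## 6 Lower Bounds

We now show that no protocol does substantially better, however many rounds it uses.

**Theorem 2 (AE-Lower).** Let $b\ge16$, let $n$ be even, and let $2\le S\le\min\{n/10,2^{b/2}\}$. Every protocol with budget at most $S$ has error
$$\Omega\Big(\frac{\sqrt{\min\{b,m,S\}}}S\Big)$$
for the ROC curve, and likewise for the PR curve. This holds even when $n^+=n^-$.

### 6.1 The Hard Instance

Set
$$p=\lfloor\min\{b/8,\ m-1,\ S/2\}\rfloor,\qquad J=\lfloor5S/p\rfloor,\qquad u=\lfloor n/(2Jp)\rfloor.$$
Then $4.5S\le Jp\le5S$ and $u\ge1$. Draw independent uniform bits $y_{ij},z_{ij}$ for $1\le i\le p$ and $1\le j\le J$.

There are $J$ blocks of scores, in decreasing order. A score in block $j$ consists of a nonzero code for $j$ followed by $p$ base-4 digits. This takes $\lceil\log_2(J+1)\rceil+2p\le b$ bits. Block $j$ contains:

- $pu$ copies of one positive, whose $i$-th digit is $2z_{ij}+1$;
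- for each $i$, $u$ copies of a negative that shares the first $i-1$ digits of the positive, has $i$-th digit $2y_{ij}$, and ends in zeros.

Client $i\le p$ holds the $i$-th negative of every block, with its copies. Client $p+1$ holds the positives, together with enough records of score zero to bring each class to size $n/2$.

The $i$-th negative of block $j$ outscores that block's positive exactly when $g_{ij}=y_{ij}(1-z_{ij})$ equals 1. Put $X_j=\sum_ig_{ij}$, $Y_i=(y_{ij})_j$ and $Z_i=(z_{ij})_j$.

The data of client $i\le p$ depends only on $(Y_i,Z_{<i})$. These clients jointly know almost all of $Z$, but none of them knows both bits of any product $g_{ij}$.

### 6.2 Cutting the Clients at Every Position

Divide the clients into two halves. Let $N$ and $N'$ be the sequences, over all rounds, of the total noise added by each half. We may assume that, in nats,
$$I(Y,Z;\Pi,N)\le S\quad\text{and}\quad I(Y,Z;\Pi,N')\le S.\tag{3}$$
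Indeed, if the protocol is $\varepsilon$-DDP with $\varepsilon n\le S$, group privacy bounds all likelihood ratios of either view by $e^{\varepsilon n}$. This gives (3), as in [15]. If instead $C\le S$, move all randomness into the public coins, so that $N=N'=0$. Given the coins there are at most $2^C$ transcripts, which again gives (3).

Let $f_h^\tau$ be the sequence of noiseless messages that client $h$ would send in response to transcript $\tau$. For $0\le i\le p$, define the partial sum
$$\Sigma_i=N+\sum_{h\le i}f^\Pi_h,$$
and the left, right and shared views
$$\mathcal L_i=(\Pi,N,Y_{\le i},Z_{<i}),\qquad\mathcal R_i=(\Pi,N',Y_{>i},Z),\qquad W_i=(\Pi,\Sigma_i,Z_{<i}).$$

The next lemma shows that the cuts together leak no more than a single transcript does.

**Lemma 6.** For $1\le i\le p$, the views $\mathcal L_i$ and $\mathcal R_i$ each determine $W_i$, and they are independent given $W_i$. Moreover,
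$$\sum_{i,j}I(y_{ij};W_i)\le S\quad\text{and}\quad\sum_{i,j}I(z_{ij};W_i)\le S.$$

*Proof.* The left view determines $\Sigma_i$ by definition. The right view determines it by subtracting $N'+\sum_{h>i}f_h^\Pi$ from the published sums.

Fix the public coins and regard $\tau$ as the sequence of sums. Let $\nu_\tau$ and $\nu'_\tau$ be the products of the noise distributions specified along $\tau$. Multiplying over the rounds gives
$$\Pr[\Pi=\tau,N=a,N'=a'\mid Y,Z]=\nu_\tau(a)\,\nu'_\tau(a')\,\mathbf 1\Big[a+\sum_hf_h^\tau+a'=\tau\Big].$$
Once we also require $\Sigma_i=\sigma$, the indicator becomes
$$\mathbf 1\Big[a+\sum_{h\le i}f_h^\tau=\sigma\Big]\cdot\mathbf 1\Big[a'+\sum_{h>i}f_h^\tau=\tau-\sigma\Big].$$
Given $Z_{<i}$, the first factor involves only $(a,Y_{\le i})$ and the second only $(a',Y_{>i},Z_{\ge i})$. The prior is a product, so conditional independence follows.

All input bits are independent. Superadditivity and data processing therefore give
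$$\sum_jI(y_{ij};W_i)\le I(Y_i;\mathcal R_i)=I(Y_i;\Pi,N'\mid Y_{>i},Z),$$
$$\sum_jI(z_{ij};W_i)\le I(Z_i;\mathcal L_i)=I(Z_i;\Pi,N\mid Y_{\le i},Z_{<i}).$$
Sum over $i$ and apply (3). For the first line, use the chain rule in the order $Z,Y_p,\dots,Y_1$. For the second, use the order $Y_1,Z_1,\dots,Y_p,Z_p$. ∎

**Lemma 7.** Any estimates $\hat X_j$ computed from $\Pi$ satisfy $\sum_j\mathbb E|\hat X_j-X_j|=\Omega(J\sqrt p)$.

*Proof.* Let $M_{ij}=\mathbb E[X_j\mid\mathcal R_i]$ and $D_{ij}=M_{i-1,j}-M_{ij}$. As $i$ falls from $p$ to 0, the $M_{ij}$ form a martingale that ends at $X_j$. Hence
$$\mathbb E(X_j-M_{pj})^2=\sum_i\mathbb ED_{ij}^2.$$

We have $\mathcal R_{i-1}=(\mathcal R_i,Y_i)$, and $\mathcal L_i$ determines both $Y_i$ and $\sum_{h<i}g_{hj}$. Lemma 6 therefore gives
$$D_{ij}=g_{ij}+\mathbb E\Big[\sum_{h<i}g_{hj}\,\Big|\,W_i,Y_i\Big]+\Big(\sum_{h>i}g_{hj}-M_{ij}\Big).$$
The second term depends only on $\mathcal L_i$ and the third only on $\mathcal R_i$. We show that such terms cannot cancel the product $g_{ij}$.

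Condition on $W_i$. Let $y_{ij}$ and $z_{ij}$ have conditional means $\frac12+\alpha$ and $\frac12+\gamma$, and put
$$V=(y_{ij}-\tfrac12-\alpha)(z_{ij}-\tfrac12-\gamma).$$
By conditional independence, $V$ is orthogonal to every function of one view alone. Also,
$$-\mathbb E[g_{ij}V\mid W_i]=\mathbb E[V^2\mid W_i]=(\tfrac14-\alpha^2)(\tfrac14-\gamma^2).$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E[D_{ij}^2\mid W_i]\ge(\tfrac14-\alpha^2)(\tfrac14-\gamma^2)\ge\tfrac1{16}-\tfrac14(\alpha^2+\gamma^2).$$
By Pinsker's inequality, $2\mathbb E\alpha^2\le I(y_{ij};W_i)$ and $2\mathbb E\gamma^2\le I(z_{ij};W_i)$. Summing and using Lemma 6,
$$\sum_j\mathbb E(X_j-M_{pj})^2\ge\frac{Jp-4S}{16}\ge\frac{Jp}{144}.$$

It remains to pass to absolute error. Choose $j$ uniformly and let $A=X_j-M_{pj}$. The binomial variable $X_j$ has fourth central moment at most $p^2$. Conditional expectation contracts the $L_4$ norm, so $\mathbb EA^4\le16p^2$. Hölder's inequality gives
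$$\mathbb E|A|\ge\frac{(\mathbb EA^2)^{3/2}}{(\mathbb EA^4)^{1/2}}=\Omega(\sqrt p).$$
Finally, $\mathcal R_p$ determines $\hat X_j$, so $\mathbb E|M_{pj}-\hat X_j|\le\mathbb E|X_j-\hat X_j|$ by Jensen's inequality. Thus $\mathbb E|A|\le2\,\mathbb E|X_j-\hat X_j|$. ∎

### 6.3 From Counts to Curves

*Proof of Theorem 2.* Each block holds a fraction $\Delta=2pu/n$ of each class, and $1/2\le J\Delta\le1$. Over the window $I_j=[(j-1)\Delta,j\Delta]$, the ROC curve starts at height $(j-1)\Delta$. It is flat apart from one jump of height $\Delta$, at
$$\xi_j=(j-1+X_j/p)\Delta.$$
So $\int_{I_j}T$ decreases in $\xi_j$ at rate $\Delta$. For recall $t\in I_j$, the precision is $t/(t+\xi_j)$. So $\int_{I_j}P$ decreases in $\xi_j$ at rate
$$\int_{I_j}\frac{t\,dt}{(t+\xi_j)^2}\ge\frac{(j-\frac12)\Delta^2}{(2j\Delta)^2}\ge\frac1{8j}\ge\frac\Delta8.$$

Given an estimate of either curve, choose the $\hat X_j\in[0,p]$ whose window integral is nearest to that of the estimate. Then
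$$\mathrm{AE}\ge\frac{\Delta^2}{8p}\sum_j|\hat X_j-X_j|.$$
By Lemma 7, the expectation is $\Omega(\sqrt p/(Jp))=\Omega(\sqrt p/S)$. ∎

**Corollary 1 (AE-Optimal).** Let $\varepsilon\le0.1$, $m\ge b\ge16$ and $b\le S\le2^{b/2}$, with $n$ even. The optimal error of $\varepsilon$-DDP protocols with communication $C$ is $\tilde\Theta(\sqrt b/S)$ for both curves, and four rounds attain it.

*Proof.* Combine Theorems 1 and 2. ∎

**Remark (the quantile barrier).** For comparison, we recall the standard packing argument. Let $Q\le2^{b/2}$ be a power of two dividing $n^-$. Cut the score range into $Q$ equal parts, and place $n^-/Q$ negatives at one uniformly random score in each part. Estimates of the quantiles at ranks $(j-\frac12)/Q$, all with rank error below $1/(2Q)$, reveal these scores exactly. If a protocol finds them with probability $2/3$, Fano's inequality gives $S=\Omega(Qb)$. Theorem 1 reaches Area Error $1/Q$ with $S=\tilde O(Q\sqrt b)$.

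## 7 Discussion

**A Sharper Bound without Privacy.** For communication alone, the factors of $\log n$ can be removed by using more rounds.

**Theorem 3 (ROC-Communication).** Let $m\ge b\ge16$ and $\sqrt b\le Q\le2^{b/4}$, and let $n\ge10Q\sqrt b$ be even. The least communication of a non-private protocol with ROC error $1/Q$ is $\Omega(Q\sqrt b)$ and $O(Q\sqrt b\log^4b)$.

*Proof.* If $C\le Q\sqrt b$, Theorem 2 gives $\max\{C,2\}=\Omega(\min\{Q\sqrt b,Q^2\})$. This proves the lower bound.

For the upper bound, take any set of records of known size $n'$. Replace each record by an independent $\mathrm{Poisson}(Q^2/n')$ number of copies. By Doob's maximal inequality, the rescaled count path moves by $O(n'/Q)$ in expectation. Except with probability $e^{-\Omega(Q^2)}$, there are at most $2Q^2$ copies.

Run Algorithm 1 on the copies, without noise and with $w=\max\{1,Q/\lambda\}$. Lemmas 1–4 use $n$ only as an upper bound on the number of records, so here $\lambda=O(\log Q)$. This *basic protocol* finds the count path to expected distance $O(n'/Q)$ with $O(Q\sqrt b\log^4Q)$ bits. That suffices when $Q\le b^2$.

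For larger $Q$, first resample as above, so that $n=O(Q^2)$. Find $\lceil Q/b^2\rceil$ evenly spaced exact quantiles of the pooled scores by binary search, along with the class counts at and between them. This costs $O((Q/b^2)\,b\log Q)=O(Q)$ bits.

Each open gap between quantiles has $n'=O(nb^2/Q)$ records, and its piece of the count path lies in a known box with sides at most $n'$. Run the basic protocol in each gap with $b^2$ in place of $Q$, and clip the result to the box. The expected area error in that box is $O(n'\cdot n/Q)$, in units of counts. Summing over the gaps and dividing by $n^+n^-$ gives $O(1/Q)$. The total cost is $O(Q\sqrt b\log^4b)$. ∎

**The Number of Clients.** For $m\le\min\{b,Q^2\}$, Theorem 2 gives $\Omega(Q\sqrt m)$ bits. Without privacy this is also tight up to logarithmic factors, by the sampling method of Huang et al. [14].

Each client sorts each class and keeps every $k$-th record from a random offset, where $k=\max\{1,\lfloor n/(Q\sqrt{m\lambda})\rfloor\}$. By Hoeffding's inequality, all rescaled counts are accurate to $O(n/Q)$. The $\tilde O(Q\sqrt m)$ kept records are then sorted, comparing two scores by binary search on hashed prefixes. The factor $\sqrt b$ therefore arises only when there are many clients.

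**Well-Behaved Scores.** If real-valued scores are $\ell$-Lipschitz, rounding them to $\lceil\log_2(\ell Q)\rceil$ bits moves the ROC curve by $O(1/Q)$. A uniform histogram at this resolution has about $\ell Q$ bins. Theorem 1 reduces the dependence on $\ell$ to about $\sqrt{\log\ell}$.

**Limitations.** The results are asymptotic, and we have run no experiments. For 32-bit scores, the logarithmic factors in Theorem 1 exceed the saving over quantiles. The accuracy guarantee assumes that the same records take part in all four rounds. The privacy lower bound is proved for $\varepsilon\le0.1$ and for the additive noise of Definition 2. It does not cover approximate privacy or general secure computation. The communication lower bound needs no privacy assumption.

## 8 Conclusion

We determined the trade-off between accuracy, privacy and communication for federated ROC and PR curves on arbitrary scores. The optimal Area Error is $\tilde\Theta(\sqrt b\,(1/C+1/(\varepsilon n)))$. Four rounds attain it, further interaction does not improve it, and quantiles of the same accuracy cost about $\sqrt b$ times more. Natural next steps are to find the optimal rates for two and three rounds, to remove the remaining logarithmic factors, and to treat extreme class imbalance.
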